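# Noisy blind deconvolution of smoothed arbitrary discrete signals: a polynomial-time procedure without starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet signal is observed through an unknown, well-conditioned filter of memory $L$, in white Gaussian noise of unknown level at most $S\ge1$. The signal is an arbitrary sequence in which each symbol is independently redrawn with a small fixed probability. No stationarity, ergodicity or mixing is assumed. The alphabet is unknown, apart from a conditioning bound and the lowest degree $d\ge2$ of a real polynomial vanishing on it. We construct a randomized polynomial-time procedure that needs no starting point. It recovers the inverse filter (up to scale and delay) and the noise variance, to any fixed accuracy, from $S^{4d}L^d$ observations up to logarithmic factors. With unlimited computation, $S^{4d}L$ observations suffice, again up to logarithms. Already for one i.i.d. source in the class, the second size is necessary for all estimators, and the first for low-degree polynomials.

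## 1. Introduction

Consider observations $Y_1,\dots,Y_n$ from the model
$$Y_t=(u\star X)_t+\sigma_0W_t=\sum_{k\in\mathbb Z}u_kX_{t-k}+\sigma_0W_t. \tag{1.1}$$
The input $X$ takes its values in a finite alphabet $\mathcal A$, and $W$ is a white Gaussian noise. The filter $u$, the level $\sigma_0$, the alphabet and the law of $X$ are unknown. The aim is to estimate $\sigma_0$ and the inverse filter $\theta$ of $u$.

For i.i.d. inputs, higher-order cumulants identify $\theta$ (Lii & Rosenblatt [1982]; Shalvi & Weinstein [1990]). Li [1995] and Gamboa & Gassiat [1996] showed that discreteness can take the place of independence. Gassiat & Gautherat [1998, 1999] treated the noisy model with a penalized contrast. Gautherat & Gayraud [2007] removed the penalty: they increase the trial noise level until, for some filter, a Hankel matrix of noise-corrected moments becomes singular. For mixtures this device goes back to Lindsay [1989].

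The results of Gautherat & Gayraud are asymptotic, for a fixed parametric family and a stationary ergodic input. Their estimate is computed by a nonconvex search. In their simulations this search is sensitive to the starting point and deteriorates in strong noise. This leaves a basic question: how much data and computation does the model require when the filter is long, the noise is strong and the input is dependent?

The closest quantitative work that we know concerns other models. Auddy & Yuan [2023] found a linear statistical threshold and a quadratic low-degree threshold for independent component analysis, with independent sources of nonzero kurtosis. Ahmed, Recht & Romberg [2014] assume that the signal lies in a known random subspace. Van der Veen & Paulraj [1996] linearize the constant modulus equation by lifting it. Usevich & Markovsky [2016] fit hypersurfaces with noise-corrected moment matrices, in fixed dimension and with independent errors.

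We answer the question for *smoothed* inputs. One starts from any sequence, which may even be chosen with knowledge of $u$, and redraws each symbol independently with a small fixed probability. Let $d$ be the lowest degree of a nonzero real polynomial vanishing on $\mathcal A$. For well-conditioned filters of memory $L$ and $\sigma_0\le S$, our main result is a polynomial-time procedure that reaches any fixed accuracy from about $S^{4d}L^d$ observations. A second procedure, based on exhaustive search, needs about $S^{4d}L$. We compare both sizes with lower bounds for an i.i.d. source. Against these benchmarks, dependence and non-stationarity cost only logarithmic factors.

The procedure replaces the Hankel form of one filtered output by a form on all polynomials in a window of observations. The main difficulty is that the windows overlap and their means are arbitrary. Using only disjoint windows would lose a factor $L$. We show that the sampling error is controlled by a weighted norm of derivatives, and that every admissible weight is harmless on the polynomials we seek. The correct weight is unobservable, but a semidefinite program can select one that is as useful. The idea is related to the treatment of smoothed constraint satisfaction by Guruswami, Kothari & Manohar [2022] and to the reweighting of Hsieh, Kothari & Mohanty [2023]. The Gaussian rounding that extracts a filter follows Ma, Shi & Steurer [2016] and Schramm & Steurer [2017].

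Section 2 gives the assumptions and characterizes the parameters. Section 3 defines the procedures and Section 4 states the results. Sections 5 and 6 contain examples and comments. All proofs of the results are in Section 7.

## 2. Assumptions and Characterization

### 2.1. Assumptions

Signals and filters take values in $\mathbb K=\mathbb R$ or $\mathbb C$, identified with $\mathbb R^r$, $r\in\{1,2\}$. Polynomials are real polynomials in the real coordinates, and $|f|$ is the Euclidean norm of the coefficients of $f$. The integer $d\ge2$ and the bounds $K,L,S\ge1$ are known.

- **(M1)** $\mathcal A$ is a finite subset of $\{|a|\le K\}$. Some polynomial of degree $d$ vanishes on $\mathcal A$, and $\sum_{a\in\mathcal A}f(a)^2\ge|f|^2/K$ whenever $\deg f<d$.
- **(M2)** Conditionally on some $\sigma$-field $\mathcal G$, the $X_t$ are independent and $\mathbb P(X_t=a\mid\mathcal G)\ge1/K$ for all $t\in\mathbb Z$ and $a\in\mathcal A$.
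- **(M3)** The $W_t$ are i.i.d. standard Gaussian in $\mathbb R^r$, independent of $(X,\mathcal G)$, and $0\le\sigma_0\le S$.
- **(M4)** $U(\omega)=\sum_ku_ke^{ik\omega}$ satisfies $1/K\le|U|\le K$, and $|u_k|,|\theta_k|\le K\exp(-\sqrt{|k|/L})$.

**Remark 2.1.** Assumption (M2) describes the smoothed inputs of the introduction: $\mathcal G$ is generated by the initial sequence. Any fixed alphabet with at least two points, not collinear if $\mathbb K=\mathbb C$, satisfies (M1) for some $d$ and $K$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $K$. Since scale and delay are not identifiable, the loss of a filter $s$ with $\|s\|_2=1$ is
$$\operatorname{dist}(s,\theta)=\min_{b\in\mathbb K,\;k\in\mathbb Z}\|s-b\,\theta_{\cdot-k}\|_2\le 1 .$$

### 2.2. Characterizations

Put $\ell=\lceil L\log^3n\rceil$ and $E=\mathbb K^{\{-2\ell,\dots,2\ell\}}$, a real Euclidean space of dimension $N=r(4\ell+1)$. The observed and noiseless windows are
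$$y_t=(Y_{t-j})_{|j|\le2\ell},\qquad v_t=((u\star X)_{t-j})_{|j|\le2\ell}.$$
The symbol $\operatorname{av}$ denotes the average over the $n'=n-4\ell$ times $2\ell<t\le n-2\ell$.

Identify $s\in E$ with the linear form $y\mapsto\operatorname{Re}\sum_js_jy_j$. Let $\mathcal P$ be the space of polynomials of degree at most $d$ on $E$. The derivatives $\nabla^jQ$ of $Q\in\mathcal P$ then take values in the real tensor powers $E^{\otimes j}$, which carry the Euclidean norm. We always write $T=\nabla^dQ$. For a trial variance $\tau$, define
$$B_n(\tau,Q)=\sum_{j=0}^d\frac{(-\tau)^j}{j!}\operatorname{av}\|\nabla^jQ(y_t)\|^2. \tag{2.1}$$

For every polynomial $P$ and every real $\gamma$,
$$e^{\gamma\Delta/2}(P^2)=\sum_j\frac{\gamma^j}{j!}\,\|\nabla^je^{\gamma\Delta/2}P\|^2. \tag{2.2}$$
This is Parseval's identity for Hermite expansions when $\gamma>0$, and both sides are polynomial in $\gamma$. Thus (2.1) is the Hankel form of the noise-corrected moments of the window, written in a convenient basis.

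Set $Q^\circ=e^{\sigma_0^2\Delta/2}Q$ and $\gamma=\sigma_0^2-\tau$. Two applications of (2.2) give
$$B(\tau,Q):=\mathbb E[B_n(\tau,Q)\mid\mathcal G]=\sum_{j=0}^d\frac{\gamma^j}{j!}\,b_j,\qquad b_j=\operatorname{av}\mathbb E\big[\|\nabla^jQ^\circ(v_t)\|^2\mid\mathcal G\big]. \tag{2.3}$$

Let $Vs=u\star s$, and let $V$ act on each factor of a tensor. Let $\operatorname{off}$ delete the entries whose $d$ time indices are all equal. Lemma 7.1 gives the following two facts.

- (i) For $\tau\le\sigma_0^2$, $\;B(\tau,Q)\ge c\,(\|\operatorname{off}VT\|^2+\gamma\|T\|^2)$.
- (ii) If $\|s\|=1$ and $T\in(\mathbb Ks)^{\otimes d}$, then $\|\operatorname{off}VT\|\ge c\operatorname{dist}(s,\theta)\|T\|$.

Conversely, composing an equation of $\mathcal A$ with the truncated inverse filter gives an almost null vector of $B(\sigma_0^2,\cdot)$. The first degeneracy of the form therefore locates both parameters.

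## 3. Estimation procedures

For $Q\in\mathcal P$, define the $n'\times n'$ Gram matrix
$$G(Q)_{t,t'}=\sum_{j=1}^dS^{2j}\big\langle D^j[Q(y_t)],\,D^j[Q(y_{t'})]\big\rangle,$$
where $D$ differentiates with respect to the whole sample $(Y_1,\dots,Y_n)\in\mathbb R^{rn}$. A *weight* is a positive semidefinite $n'\times n'$ matrix $H$ with $\operatorname{tr}H\le1$. Given small constants $0<\rho\le\lambda$, put $\kappa=\rho^2(S\log n)^{-2d}$ and
$$F_{\tau,H}(Q)=B_n(\tau,Q)+\kappa\operatorname{tr}(HG(Q))+\rho^2\|T\|^2 .$$
This is a quadratic form in $Q$, and it is affine in $H$.

We view a $d$-tensor as an $N\times N^{d-1}$ matrix. For a unit $s\in E$, let $P_s$ be the orthogonal projector onto $\mathbb Ks$. Let $\Theta_s$ be the sum of $P_s^{\otimes d}$ and of the $d$ tensor products in which exactly one factor $P_s$ is replaced by $I-P_s$. It is an orthogonal projector.

**Procedure A (Hankel form).** For $\tau=0,\rho^2,2\rho^2,\dots$ up to $S^2$, perform the following steps.

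1. Minimize $\operatorname{tr}\Gamma$ over weights $H$ and operators $0\preceq\Gamma\preceq I$ on symmetric $d$-tensors, subject to
$$F_{\tau,H}(Q)\ge\rho\,\langle T,(I-\Gamma)T\rangle\quad\text{for all }Q\in\mathcal P. \tag{3.1}$$
If this is infeasible, go to the next $\tau$.

2. Let $Z=\Gamma g$, where $g$ is a standard Gaussian symmetric tensor. Let $\Pi_1,\Pi_2$ be the spectral projectors of $\mathbb E_gZZ^\top$ and $\mathbb E_gZ^\top Z$ for the eigenvalues at most $1/\lambda$. Draw $\lceil n^{2+1/\lambda^2}\rceil$ copies of $Z$. Each gives a candidate $s$, the leading left singular vector of $\Pi_1Z\Pi_2$.

3. Update each candidate $\lceil\log_2(1/\rho)\rceil$ times as follows. Draw a uniform unit tensor in the spectral subspace of $\Theta_s\Gamma\Theta_s$ for the eigenvalues at least $1/2$, and replace $s$ by its leading left singular vector. Discard $s$ if that subspace is zero.

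4. Reject $s$ if some weight $H$ satisfies
$$F_{\tau,H}(Q)+\rho\,\|(I-P_s^{\otimes d})T\|^2\ge\rho^{3/2}\|T\|^2\quad\text{for all }Q\in\mathcal P. \tag{3.2}$$
If a candidate is not rejected, stop and return $(\hat\sigma^2,\hat\theta)=(\tau,s)$.

Steps 1 and 4 are semidefinite programs. As usual, we count semidefinite programs and eigendecompositions of polynomial size as polynomial-time operations.

**Procedure B (Toeplitz form).** Gautherat & Gayraud [2007] mention that a Toeplitz matrix could replace the Hankel matrix. Its entries average bounded functions, which allows a smaller sample. Put $\alpha=\rho/S$ and
$$\psi_j(x)=\prod_{m=1}^r\Big(\frac{e^{i\alpha x_m}-1}{i\alpha}\Big)^{j_m},\qquad j\in\mathbb N^r,\quad |j|=\textstyle\sum_m j_m\le d .$$
Let $\mathcal S$ be the set of unit filters $s\in E$ whose transfer function is bounded by $2K^2$. Define
$$\mu_n(\tau,s)=\min_P\ \operatorname{av}\big[e^{-\tau\Delta/2}(P\bar P)\big]\big((s\star Y)_t\big),$$
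where $P=\sum_jc_j\psi_j$ ranges over complex coefficients with $\sum|c_j|^2=1$. Let $\check\sigma^2$ be the least $\tau\in[0,S^2]$ such that $\mu_n(\tau,s)\le\sqrt\rho$ for some $s\in\mathcal S$, and let $\check\theta$ be such a filter.

If either procedure finds nothing, its output is arbitrary.

## 4. Main results

In the first two theorems, $\delta\in(0,1)$ is the required accuracy. We take $\lambda$ small in terms of $(d,K)$, and $\rho=c\delta^4$ with $c$ small enough. The constant $C_\delta$ depends only on $(d,K,\delta)$, and $n\ge 3$.

**Theorem 4.1.** *Assume (M1)–(M4) and*
$$n\ge C_\delta\,S^{4d}L^d(\log n)^{15d}.$$
*Procedure A runs in time $n^C$. With probability at least $1-1/n$,*
$$\operatorname{dist}(\hat\theta,\theta)\le\delta\qquad\text{and}\qquad0\le\sigma_0^2-\hat\sigma^2\le\delta .$$

**Theorem 4.2.** *Assume (M1)–(M4) and $n\ge C_\delta\,S^{4d}L(\log n)^4$. With probability at least $1-1/n$, Procedure B satisfies $\operatorname{dist}(\check\theta,\theta)\le\delta$ and $0\le\sigma_0^2-\check\sigma^2\le\delta$.*

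Both probability bounds hold conditionally on $\mathcal G$, and so for every individual initial sequence.

The next result supplies the i.i.d. benchmarks. Its exponents are those suggested by the theory of mixtures (Wu & Yang [2020]) and of independent components (Auddy & Yuan [2023]). The $d$-point Gauss–Hermite law is the symmetric law on $d$ points that shares its first $2d-1$ moments with $\mathcal N(0,1)$.

**Proposition 4.3.** *Let the real coordinates of the $X_t$ be i.i.d. with the $d$-point Gauss–Hermite law, and let $\sigma_0=S$. For $K$ and $L$ large enough, there is a prior on real filters under which (M1)–(M4) hold, $|U|=1$, and the following statements are true.*

*(a) Every estimator $\tilde\theta$ of unit norm satisfies $\mathbb P(\operatorname{dist}(\tilde\theta,\theta)\le1/2)\le C(nS^{-4d}+1)/L$.*

*(b) Let $g\in[-1,1]$ be a function of $U(\nu_1),\dots,U(\nu_q)$, for any fixed frequencies $\nu_1,\dots,\nu_q$. Every polynomial $\varphi$ of degree at most $D$ in the observations satisfies*
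$$\mathbb E(\varphi-g)^2\ge\operatorname{Var}g-C\,q^dD^{13d}\,\frac{n}{S^{4d}L^d}.$$

**Remark 4.1.** An accurate estimate of $\theta$ approximates $U(\nu_1)U(\nu_2)\overline{U(\nu_3)U(\nu_1+\nu_2-\nu_3)}$ for most triples of frequencies. Under the prior, this quantity has modulus one and, for most triples, mean zero. By (b), if $n\le S^{4d}L^{d-\epsilon}$, polynomials of degree $L^{\epsilon/(14d)}$ estimate it asymptotically no better than the constant $0$.

## 5. Examples

**Alphabets.** A real alphabet with $p$ points has $d=p$. A PSK constellation with at least three points has $d=2$, and the $m\times m$ QAM constellation has $d=m$. For $p$ points in the plane, counting coefficients gives $d(d+1)/2\le p$. The form (2.1) uses moments of order $2d$, whereas the determinant of Gautherat & Gayraud uses order $2p$. For 64-QAM these orders are 16 and 128. Up to scale, the sources of Proposition 4.3 include uniform BPSK and 4-QAM, and the alphabet $\{-1,0,1\}$ with probabilities $(1/6,2/3,1/6)$.

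**Inputs.** Assumption (M2) holds for any process sent through a memoryless channel with positive transition probabilities. It also holds for a stationary Markov chain on $p$ symbols whose transition matrix $M$ has all entries at least $\beta>0$.

To see this, apply to each coordinate the inverse of the channel that redraws a symbol uniformly with probability $\eta=\beta^2/4$. This gives consistent signed marginals, computed from products of the matrices $(1-\eta)^{-1}(e_xe_x^\top-\eta I/p)M$. These matrices preserve the cone of row vectors $\{w:\ w_a\ge\beta\|w\|_1/2\text{ for all }a\}$, which contains the stationary law. The marginals are therefore nonnegative, and they define the initial sequence.

**Filters.** Suppose that $u$ or $\theta$ is supported in $[-L_0,L_0]$, and that $|U|$ is bounded above and below. By Bernstein's inequality, $U$ and $1/U$ extend boundedly to a strip of width $c/L_0$. Hence (M4) holds with $L=CL_0$.

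## 6. Discussion

**• Richness of the input.** Gautherat & Gayraud require every word to have positive probability. Assumption (M2) is a quantitative strengthening of this condition, while stationarity and ergodicity are dropped. We do not know whether Theorem 4.1 holds under the weaker condition $\mathbb P(X_t=a\mid X_{t-1},X_{t-2},\dots)\ge1/K$.

**• Meaning of the lower bounds.** The exponents are sharp for the class of alphabets with a given $d$. A particular alphabet or source may be easier. Proposition 4.3(b) concerns polynomial estimators. It is evidence of computational hardness, not a proof of it, and this kind of evidence can fail in other problems (Jia & Vijayaraghavan [2026]).

**• Accuracy and cost.** The dependence on $\delta$, the logarithms and the exponent of the running time have not been optimized. We make no claim about numerical performance.

## 7. Proofs

Until the proof of Proposition 4.3 we condition on $\mathcal G$, so that the $X_t$ are independent. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. Under either sample size condition, $S,N\le n$, $n'\ge n/2$, and $\sum_{|k|>\ell}(|u_k|+|\theta_k|)$ is negligible.

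We use two inequalities from Tropp [2012].

- Consider independent centered matrices $Z_i$ of dimensions at most $n^C$, with $\|Z_i\|_{op}\le a$. If $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $w$, then $\|\sum Z_i\|_{op}\le C(\sqrt{w\log n}+a\log n)$ with probability at least $1-n^{-3}$ (matrix Bernstein inequality).
- If $Z$ is a centered Gaussian $N_1\times N_2$ matrix and $\mathbb EZZ^\top$, $\mathbb EZ^\top Z$ have norm at most $w$, then $\mathbb E\|Z\|_{op}\le C\sqrt{w\log(N_1+N_2)}$.

**Lemma 7.1.** *Let $P$ be a polynomial of degree at most $d$.*

*(i) If $P$ is a function of finitely many $Y_t$, then*
$$\operatorname{Var}P\le C\sum_{j\ge1}S^{2j}\,\mathbb E\|\nabla^jP\|^2,\qquad\sum_{j\ge0}S^{2j}\,\mathbb E\|\nabla^jP\|^2\le C\sum_{j\ge0}S^{2j}\|\mathbb E\nabla^jP\|^2 .$$
*The same holds with $u\star X$ in place of $Y$ and $S=1$.*

*(ii) For $P\in\mathcal P$, $\;\mathbb EP(v_t)^2\ge c\|\operatorname{off}V\nabla^dP\|^2$. If $\deg P\le m<d$, then $\mathbb EP(v_t)^2\ge c\|\nabla^mP\|^2$.*

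*(iii) For $P\in\mathcal P$, $\;\sum_j\|\mathbb E\nabla^jP(v_t)\|^2\le C\big(\mathbb EP(v_t)^2+\|\nabla^dP\|^2\big)$.*

*(iv) If $\|s\|=1$ and $T\in(\mathbb Ks)^{\otimes d}$, then $\|\operatorname{off}VT\|\ge c\operatorname{dist}(s,\theta)\|T\|$.*

**Proof.** By (M4), passing from derivatives in the outputs to derivatives in the symbols changes the norm of a $j$-tensor by a factor between $K^{-j}$ and $K^j$.

(i) Tensorize the variance over the independent coordinates. By Taylor's formula, the contribution of $X_k$ is at most $C\sum_{j\ge1}\mathbb E\|\partial_{X_k}^jP\|^2$. These derivatives are diagonal blocks of the full derivative tensors, so the sum over $k$ is at most $C\sum_{j\ge1}\mathbb E\|\nabla^jP\|^2$. By the Gaussian Poincaré inequality, the noise contributes at most $\sigma_0^2\mathbb E\|\nabla P\|^2$. This proves the first bound. Apply it to each entry of $\nabla^jP$ and use downward induction on $j$ to obtain the second.

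(ii) In $L^2(X_k)$, let $\mathcal H_{k,j}$ be the space of polynomials of degree at most $j$ that are orthogonal to those of lower degree. For $j<d$, (M1) and (M2) show that a homogeneous polynomial $f$ of degree $j$ has a projection on $\mathcal H_{k,j}$ of norm at least $|f|/K$.

Suppose $\deg P\le m\le d$, and expand $P(v_t)$ as an absolutely convergent polynomial in the symbols. Take a multi-index $\beta=(\beta_k)$ with $\sum\beta_k=m$ and $\max\beta_k<d$. A monomial of multidegree $\beta'$ is orthogonal to $\bigotimes_k\mathcal H_{k,\beta_k}$ unless $\beta'\ge\beta$, which forces $\beta'=\beta$. The projection of $P(v_t)$ on this space therefore has norm at least $c$ times that of its coefficients of multidegree $\beta$. These spaces are mutually orthogonal, so we may sum over $\beta$. This accounts for all coefficients of degree $m$ if $m<d$, and for all off-diagonal ones if $m=d$.

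(iii) The map $P\mapsto(T_j)_j=(\mathbb E\nabla^jP(v_t))_j$ is a triangular bijection onto families of symmetric tensors. For $m<d$, let $P'$ correspond to $(0,\dots,0,T_{m+1},\dots,T_d)$. Then $P-P'$ has degree at most $m$ and $m$-th derivative $T_m$. By (ii) and (i),
$$\|T_m\|^2\le C\,\mathbb EP(v_t)^2+C\sum_{j>m}\|T_j\|^2 .$$
Downward induction gives the claim.

(iv) Put $h=Vs$. Multiplication by an element of $\mathbb K$ is a similarity of $\mathbb R^r$. The block of $VT$ at times $(k_1,\dots,k_d)$ thus has norm $\|T\|\prod_i|h_{k_i}|$, and
$$\|\operatorname{off}VT\|^2=\Big(\|h\|^{2d}-\sum_k|h_k|^{2d}\Big)\|T\|^2\ge\|h\|^{2d-2}\big(\|h\|^2-\max_k|h_k|^2\big)\|T\|^2 .$$
Now $\|h\|\ge1/K$. Since $s=\theta\star h$, we also have $\operatorname{dist}(s,\theta)^2\le K^2(\|h\|^2-\max_k|h_k|^2)$. ∎

Define a Euclidean norm on $\mathcal P$ by
$$\mathcal N(Q)^2=\operatorname{av}\sum_{j=0}^dS^{2j}\|\mathbb E\nabla^jQ(y_t)\|^2 .$$
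Since $\mathbb E\nabla^jQ(y_t)=\mathbb E\nabla^jQ^\circ(v_t)$, Lemma 7.1 yields
$$S^{-2d}\mathcal N(Q)^2+\sum_jb_j\le C(b_0+\|T\|^2),\qquad b_0\ge c\|\operatorname{off}VT\|^2,\qquad b_1\ge c\|T\|^2. \tag{7.1}$$
The last inequality is part (ii) applied to each first partial derivative of $Q^\circ$.

The next lemma is the central step.

**Lemma 7.2.** *Under the assumptions of Theorem 4.1, there is a $\mathcal G$-measurable weight $H^*$ with the following property. With probability at least $1-n^{-2}$, for all $Q\in\mathcal P$ and $\tau\in[0,S^2]$,*
$$|B_n(\tau,Q)-B(\tau,Q)|\le\varepsilon\big(\mathcal N(Q)^2+\operatorname{tr}(H^*G(Q))\big),\qquad\varepsilon=C\sqrt{\ell^d/n}\;(\log n)^{3d+2}.$$

**Proof.** Divide the observations by $S$. The statement and Lemma 7.1(i) become their versions with $S=1$, and the symbols remain bounded by $K$. No lower bound from (M1) or (M2) is used below, so we may assume $S=1$.

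*Coefficients.* Write $y_t=m_t+z_t$, where $m_t=\mathbb Ey_t$. By (M4), $\|m_t\|\le C\sqrt\ell$ and $\mathbb E\|y_t\|^i\le C\ell^{i/2}$ for $i\le d$. Given $Q$, choose $t_0$ with $\sum_j\|\mathbb E\nabla^jQ(y_{t_0})\|^2\le\mathcal N(Q)^2$. Expand these expectations by Taylor's formula at $0$. Downward induction on $j$ gives
$$\|\nabla^jQ(0)\|\le C\ell^{(d-j)/2}\mathcal N(Q). \tag{7.2}$$
In particular, on the event $\max_t|Y_t|\le n$, truncating $u$ to $[-\ell,\ell]$ changes each form in the statement by a negligible multiple of $\mathcal N(Q)^2$. We make this truncation.

Cut the times into consecutive blocks $J$ of length $\ell$, the last one possibly shorter. Blocks whose indices are congruent modulo 8 then involve independent data. Each concentration inequality below is applied separately to these eight classes.

*One block.* Let $\zeta_J$ be the operator norm of the matrix with columns $z_t$, $t\in J$. In each real coordinate this is a Toeplitz matrix built from at most $5\ell$ consecutive centered observations. Its norm is at most the supremum of the corresponding trigonometric polynomial. At a fixed frequency, that polynomial is sub-Gaussian with variance factor $C\ell$. Its supremum is at most twice its maximum on a grid of $C\ell$ frequencies. Hence
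$$\mathbb P(\zeta_J>x\sqrt\ell)\le C\ell e^{-cx^2}.$$

Write $Q(y_t)=a_t(Q)+\xi_t(Q)$, where $a_t(Q)=\mathbb EQ(y_t)$. We claim that on $\Omega_J=\{\zeta_J\le\sqrt\ell\log n\}$, for all $Q$,
$$\sum_{t\in J}\Big(\xi_t(Q)^2+\sum_{j\ge1}\|\nabla^jQ(y_t)\|^2\Big)\le\Lambda\,\mathcal N(Q)^2,\qquad\Lambda=C\ell^d(\log n)^{2d}. \tag{7.3}$$
For the derivatives, this follows from (7.2), the bound $\|y_t\|\le C\sqrt\ell\log n$, and $j\ge1$.

For $\xi_t$, expand the matrix with columns $y_t^{\otimes j}-m_t^{\otimes j}$ into $2^j-1$ terms. Up to the order of the factors, each term has columns $z_t\otimes w_t$ with $\|w_t\|\le C(\sqrt\ell+\zeta_J)^{j-1}$. Its Gram matrix is the entrywise product of the Gram matrices of $(z_t)$ and $(w_t)$. By Schur's inequality, its operator norm is at most $\zeta_J\max_t\|w_t\|$. Subtracting the expectation, we find that on $\Omega_J$ the matrix with columns $y_t^{\otimes j}-\mathbb Ey_t^{\otimes j}$ has norm at most $C(\sqrt\ell\log n)^j$. Together with (7.2), this proves (7.3).

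The complement of $\Omega_J$ has negligible probability. We may therefore multiply each block summand by $\mathbf 1_{\Omega_J}$. By the Cauchy–Schwarz inequality, this changes expectations negligibly.

*Nonnegative terms.* Let $M_J$ be independent nonnegative quadratic forms with $M_J\le a\,\mathcal N^2$, and let $0<\eta\le1$. With probability at least $1-n^{-3}$, for all $Q$,
$$\Big|\sum_J(M_J-\mathbb EM_J)(Q)\Big|\le\eta\sum_J\mathbb EM_J(Q)+C\eta^{-1}a\log n\;\mathcal N(Q)^2. \tag{7.4}$$
This is the matrix Bernstein inequality in the Euclidean structure $\sum_J\mathbb EM_J+C\eta^{-2}a\log n\,\mathcal N^2$.

Apply (7.4) to $\sum_t\xi_t^2$ and to $\sum_t\|\nabla^jQ(y_t)\|^2$ for $j\ge1$, with $a=\Lambda$ and $\eta=\sqrt{\Lambda/n}$. By Lemma 7.1(i), their expectations are at most $Cn\mathcal N^2$. Their deviations are therefore at most $C\sqrt{n\Lambda}\log n\,\mathcal N^2$. The only remaining part of $n'(B_n-B)$ is $2\sum_ta_t\xi_t$.

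*The cross term.* Define $A_JQ=(a_t(Q))_{t\in J}$ and $\Xi_JQ=(\xi_t(Q))_{t\in J}$. Let $A_J^*$ be the adjoint for the norm $\mathcal N$, so that $\sum_JA_J^*A_J\preceq n'I$. Put $N_d=\dim\mathcal P\asymp\ell^d$, and let $H^*$ be block diagonal with blocks
$$H_J=\frac{A_JA_J^*}{n'N_d}.$$
Then $H^*$ is a weight, and $\|H_J\|_{op}\le1/N_d$.

Introduce the second Euclidean norm $\mathcal N'(Q)^2=\mathcal N(Q)^2+\mathbb E\operatorname{tr}(H^*G(Q))$. We regard the centered operators $A_J^*\Xi_J$ as maps from $(\mathcal P,\mathcal N')$ to $(\mathcal P,\mathcal N)$. By (7.3), each has norm at most $\sqrt{n\Lambda}$, and the first variance sum is bounded by $\Lambda\sum_JA_J^*A_J\preceq n\Lambda I$.

For the second variance sum, apply Lemma 7.1(i) to the polynomials $\sum_th_tQ(y_t)$. It shows that the covariance matrix of $(\xi_t(Q))_t$ is at most $C\,\mathbb EG(Q)$. Hence
$$\sum_J\mathbb E\,\mathcal N(A_J^*\Xi_JQ)^2=n'N_d\sum_J\operatorname{tr}\big(H_J\operatorname{Cov}(\Xi_JQ)\big)\le CnN_d\,\mathcal N'(Q)^2 .$$
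The matrix Bernstein inequality now gives, for all $Q$,
$$\Big|\sum_ta_t(Q)\xi_t(Q)\Big|\le C\sqrt{n\Lambda}\,\log n\;\mathcal N(Q)\,\mathcal N'(Q).$$

It remains to compare $\mathcal N'$ with its empirical version. The form $\operatorname{tr}(H^*G(Q))$ is a sum of nonnegative block forms. By (7.3), each is at most $(\Lambda/N_d)\mathcal N^2$. So (7.4) with $\eta=1/2$ gives
$$\mathcal N'(Q)^2\le2\operatorname{tr}(H^*G(Q))+C(\log n)^{2d+1}\mathcal N(Q)^2 .$$
Use $\mathcal N\le\mathcal N'$, add the estimates and divide by $n'$. ∎

### Proof of Theorem 4.1

The sample size condition ensures that $\varepsilon\le\rho\kappa$. We work on the event of Lemma 7.2. For $\rho$ small and $\gamma=\sigma_0^2-\tau\ge0$, relations (2.3) and (7.1) give
$$F_{\tau,H^*}(Q)\ge b_0+\gamma b_1-C\rho^3(b_0+\|T\|^2)+\rho^2\|T\|^2\ge c\big(\|\operatorname{off}VT\|^2+\gamma\|T\|^2\big). \tag{7.5}$$

**• Every candidate accepted at $\tau\le\sigma_0^2$ is accurate.** Apply Lemma 7.1(iv) to $P_s^{\otimes d}T$. This yields
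$$\operatorname{dist}(s,\theta)\|T\|\le C\big(\|\operatorname{off}VT\|+\|(I-P_s^{\otimes d})T\|\big).$$
With $H=H^*$, the left side of (3.2) is thus at least $c(\rho\operatorname{dist}(s,\theta)^2+\gamma)\|T\|^2$. A candidate that is not rejected must satisfy
$$\operatorname{dist}(s,\theta)^2\le C\sqrt\rho,\qquad\gamma\le C\rho^{3/2}.$$
These are the required bounds. It remains to prove that a candidate is accepted at the largest grid point $\tau\le\sigma_0^2$, if the procedure gets that far. Fix this $\tau$, for which $\gamma\le\rho^2$.

**• Almost null polynomials.** For $|k|\le\ell$, let $\theta^k\in E$ be $\theta$ truncated to $[-\ell,\ell]$, delayed by $k$ and normalized. Up to a negligible error, $(\theta^k\star u\star X)_t=bX_{t-k}$, with $c\le b\le C$. Choose $f$ of degree $d$ vanishing on $b\mathcal A$, with $\|\nabla^df\|=1$. By (M1), $|f|\le C$. Put $\tilde f=e^{-\sigma_0^2\Delta/2}f$ and
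$$Q_k(y)=\tilde f\Big(\sum_j\theta_j^ky_j\Big).$$
Then $Q_k^\circ(y)=f(\sum_j\theta^k_jy_j)$, so $b_0(Q_k)$ is negligible. The tensor $T_k=\nabla^dQ_k$ is a unit element of $(\mathbb K\theta^k)^{\otimes d}$.

Let $Y'=\theta^k\star Y$. As a function of $Y'$, the sum $\sum_th_t\tilde f(Y'_t)$ has block diagonal derivatives, and the map $Y\mapsto Y'$ has norm at most $C$. Outside an event of negligible probability we therefore have, for all $k$,
$$\|G(Q_k)\|_{op}\le C\max_t\sum_{j\ge1}S^{2j}\|\nabla^j\tilde f(Y'_t)\|^2\le C(S\log n)^{2d}.$$
Combined with Lemma 7.2, (2.3) and (7.1), this gives
$$F_{\tau,H}(Q_k)\le C\rho^2\qquad\text{for every weight }H\text{ and all }|k|\le\ell. \tag{7.6}$$

**• Step 1.** Let $\Gamma^*$ be the spectral projector, for the eigenvalues below $\rho$, of the form $c\|\operatorname{off}VT\|^2$ in (7.5). Then $(H^*,\Gamma^*)$ satisfies (3.1).

For a unit $T$ in the range of $\Gamma^*$, we have $\|VT\|\ge K^{-d}$ and $\|\operatorname{off}VT\|\le C\sqrt\rho$. The diagonal blocks of $VT$ at times $|k|>3\ell$ have negligible total norm. For small $\rho$, the map from this range to the remaining diagonal blocks is therefore injective. So $\Gamma^*$ has rank at most $r^d(6\ell+1)$.

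By minimality, and by (3.1) and (7.6), the operator found in Step 1 satisfies
$$\operatorname{tr}\Gamma\le C\ell,\qquad\|(I-\Gamma)T_k\|^2\le\langle T_k,(I-\Gamma)T_k\rangle\le C\rho\quad(|k|\le\ell). \tag{7.7}$$

**• Step 2.** Write $P_k=P_{\theta^k}$ and $\Theta_k=\Theta_{\theta^k}$. By (M4), $\sum_kP_k\preceq CI$. Since $d\ge2$, it follows that $\sum_kP_k^{\otimes(d-1)}\preceq CI$ and $\sum_k\Theta_k\preceq CI$.

The two matrices defining $\Pi_1,\Pi_2$ have trace $\operatorname{tr}\Gamma^2\le C\ell$, so each $I-\Pi_i$ has rank at most $C\lambda\ell$. As a matrix, $T_k=P_kT_kP_k^{\otimes(d-1)}$. Averaging over $k$, we find one $k$ such that
$$\|T_k-\Pi_1T_k\Pi_2\|^2\le C\lambda,\qquad\operatorname{tr}(\Theta_k\Gamma)\le C. \tag{7.8}$$
Fix this $k$. The matrix $T_k$ has range in $\mathbb K\theta^k$ and rank at most 2, so $\|T_k\|_{op}\ge2^{-1/2}$. Hence, for any matrix $M$ with leading left singular vector $s$,
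$$\|P_s-P_k\|_{op}\le C\|M-T_k\|_{op}. \tag{7.9}$$

Write $g=g_0T_k+g'$, where $g_0$ is standard normal and independent of $g'$. Jensen's inequality and the Gaussian matrix bound give
$$\mathbb E_g\|\Pi_1(\Gamma g')\Pi_2\|_{op}\le\mathbb E_g\|\Pi_1Z\Pi_2\|_{op}\le C\sqrt{\lambda^{-1}\log N}.$$
For small $\lambda$, with probability at least $N^{-1/\lambda^2}$, we have $g_0\ge\lambda^{-1}\sqrt{\log N}$ and $\|\Pi_1(\Gamma g')\Pi_2\|_{op}$ is at most twice this bound. By (7.7) and (7.8), $g_0^{-1}\Pi_1Z\Pi_2$ is then within $C\sqrt\lambda$ of $T_k$ in operator norm. By (7.9), the candidate satisfies $\|P_s-P_k\|_{op}\le C\sqrt\lambda$.

**• Step 3.** Suppose that $\eta=\|P_s-P_k\|_{op}$ is below a small constant. Then $\|\Theta_s\Gamma\Theta_s-\Theta_k\Gamma\Theta_k\|_{op}\le1/4$. By (7.8), the spectral subspace used in Step 3 has dimension at most $C$.

Each term of $I-\Theta_s$ contains at least two factors $I-P_s$, so $\|(I-\Theta_s)T_k\|\le C\eta^2$. With (7.7),
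$$\|(I-\Theta_s\Gamma\Theta_s)T_k\|\le C(\eta^2+\sqrt\rho).$$
Thus $T_k$ lies within $C(\eta^2+\sqrt\rho)$ of that subspace. With probability at least $c\rho^C$, the random unit tensor is within $C(\eta^2+\sqrt\rho)$ of $T_k$. By (7.9), the new error is then at most $\eta/2+C\sqrt\rho$.

If $\lambda$ is small, this argument applies at every update. The final error is at most $C\sqrt\rho$ with a probability bounded below in terms of $(d,K,\rho)$, hence at least $1/n$ for $C_\delta$ large. So each draw of Step 2 succeeds with probability at least $n^{-1-1/\lambda^2}$, and all draws fail with probability at most $e^{-n}$.

**• Step 4.** A successful candidate satisfies $\|(I-P_s^{\otimes d})T_k\|^2\le C\rho$. By (7.6), for every weight, the left side of (3.2) at $Q_k$ is at most $C\rho^2<\rho^{3/2}$. This candidate is not rejected.

Finally, all dimensions and numbers of repetitions are at most $n^C$, because $\lambda$ depends only on $(d,K)$. ∎

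### Proof of Theorem 4.2

Define $\mu(\tau,s)$ like $\mu_n(\tau,s)$, with the average replaced by its expectation.

**• Uniform deviation.** Truncate $u$ as before. Fix $s\in\mathcal S$ and $w\in\mathbb R^r$ with $|w|\le2d\alpha$. Consider $\operatorname{av}\cos\langle w,(s\star Y)_t\rangle$; the sine is treated in the same way.

As a function of $W$, this average is $C/\sqrt n$-Lipschitz. Its expectation over $W$ is a function of at most $2n$ symbols, with gradient bounded by $C/\sqrt n$ and Hessian bounded by $C/n$. Adding $C\|x\|^2/n$ makes it convex. It is thus a difference of two convex functions that are $C/\sqrt n$-Lipschitz on $\{\max_t|x_t|\le K\}$.

Lipschitz functions of Gaussian variables have sub-Gaussian tails, and so do convex Lipschitz functions of independent bounded variables (Talagrand [1996]). A deviation $x$ from the mean therefore has probability at most $Ce^{-cnx^2}$.

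Take a $1/n$-net of $\mathcal S$ with at most $(3n)^N$ points. Outside an event of negligible probability, the averages are $C\sqrt\ell\log n$-Lipschitz in $s$, and the same holds for their expectations. The function $e^{-\tau\Delta/2}(P\bar P)$ combines the finitely many exponentials of frequencies $\alpha(j-j')$, with coefficients at most $C\alpha^{-2d}$. So with probability at least $1-1/n$,
$$\sup_{\tau\le S^2,\ s\in\mathcal S}|\mu_n-\mu|\le C\alpha^{-2d}\sqrt{\ell\log n/n}\le\rho. \tag{7.10}$$

**• Upper bound on $\check\sigma^2$.** We have $|\psi_j(x)-x^j|\le C\alpha|x|^{|j|+1}$. Take $s=\theta^0\in\mathcal S$, and give $P$ the normalized coefficients of the polynomial $f$ above. This shows that $\mu(\sigma_0^2,\theta^0)\le C\rho^2$. By (7.10), $\check\sigma^2\le\sigma_0^2$ for small $\rho$.

**• Lower bound on $\mu$.** Let $\gamma=\sigma_0^2-\tau\ge0$ and $R_t=(s\star u\star X)_t$. The expected form is the average of the nonnegative terms $\mathbb E|P(R_t+\sqrt\gamma\,W_0)|^2$. Since $s\in\mathcal S$, we have $\operatorname{av}|\mathbb ER_t|^2\le C$. So $|\mathbb ER_t|\le C$ for at least half of the times. At these times the moments of $R_t$ of order at most $2d+2$ are bounded. We keep only these times.

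Suppose first that $\gamma\le1$. Replacing $\psi_j$ by $x^j$ changes each term by at most $C\rho$. Separating real and imaginary parts reduces us to a real polynomial $P$. Put $P^\circ=e^{\gamma\Delta/2}P$ and $\beta_j=\mathbb E\|\nabla^jP^\circ(R_t)\|^2$. By (2.2), the term is at least $\beta_0+\gamma\beta_1$. Lemma 7.1, applied to $y\mapsto P^\circ(\sum_js_jy_j)$, gives
$$\beta_0\ge c\operatorname{dist}(s,\theta)^2\beta_d,\qquad\beta_1\ge c\beta_d,\qquad|P|^2\le C\sum_j\|\mathbb E\nabla^jP^\circ(R_t)\|^2\le C(\beta_0+\beta_d).$$
The bound on $|P|^2$ uses the bounded moments of $R_t$. Hence $\beta_0+\gamma\beta_1\ge c(\gamma+\operatorname{dist}(s,\theta)^2)|P|^2$.

Suppose now that $\gamma>1$, and divide the argument of $P$ by $\sqrt\gamma$. The coefficients become $c_j\gamma^{|j|/2}$, of norm at least one, and $\alpha$ becomes $\alpha\sqrt\gamma\le\rho$. With probability at least $1/2$, $|R_t|/\sqrt\gamma\le C$. For $|z|\le C$, the moment matrix of $z+W_0$ is bounded below by $cI$. The term is therefore at least $c-C\rho$.

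In both cases,
$$\mu(\tau,s)\ge c\big(\min(\gamma,1)+\operatorname{dist}(s,\theta)^2\big)-C\rho .$$
At $(\check\sigma^2,\check\theta)$ the left side is at most $\sqrt\rho+\rho$, and the theorem follows. ∎

### Proof of Proposition 4.3

**• The prior.** Let $M=\lfloor c_0L\rfloor$ and let $\epsilon_0,\dots,\epsilon_M$ be independent uniform signs. Fix a real function $\chi$ on $[0,1]$ of Gevrey class 2, equal to $0$ near $0$ and to $1$ near $1$. For $j\pi/M\le\omega\le(j+1)\pi/M$, put
$$U(\omega)=\epsilon_j\exp\big(i\pi\,\chi(M\omega/\pi-j)\,\mathbf 1_{\epsilon_j\ne\epsilon_{j+1}}\big),\qquad U(-\omega)=\overline{U(\omega)}.$$
We say that $\pm\omega$ lie in *cell* $j$. There $U$ depends only on $(\epsilon_j,\epsilon_{j+1})$, and it changes sign when both signs are flipped.

We have $|U^{(m)}|\le C(CM)^m(m!)^2$. Integration by parts gives $|u_k|\le C\exp(-c\sqrt{|k|/M})$, with absolute constants. Since $\theta_k=u_{-k}$, (M4) holds for $c_0$ small and $K$ large.

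**• Proof of (a).** Since $|U|=1$, the process $Y$ has the law of $u\star(X+SW)$. Let $x$ be a real coordinate of $X_0$. By Mehler's formula, the $\chi^2$ divergence of the corresponding coordinate of $X_0+SW_0$ from $\mathcal N(0,1+S^2)$ is
$$\sum_{j\ge2d}(1+S^2)^{-j}\,(\mathbb E\,\mathrm{He}_j(x))^2/j!\ \le\ CS^{-4d}.$$
Here we used Cramér's bound $\mathrm{He}_j(x)^2\le Cj!\,e^{x^2/2}$.

Zamir & Feder [1993] proved that if $Z$ has i.i.d. real coordinates and $A$ has $m$ orthonormal rows, the differential entropy of $AZ$ is at least $m$ times that of $Z_1$. Equivalently, the relative entropy of $AZ$ from the matching Gaussian law is at most $m$ times that of $Z_1$. This extends to infinitely many columns by lower semicontinuity. The mutual information $\mathcal I$ between $u$ and the sample is therefore at most $CnS^{-4d}$.

For a fixed unit filter $s$, $\operatorname{dist}(s,\theta)^2=1-\max_k|(s\star u)_k|^2$. Each $(s\star u)_k$ is a centered function of the signs. By the Cauchy–Schwarz inequality on each cell, the squares of its bounded differences sum to at most $C/M$. Hence $\mathbb P(|(s\star u)_k|\ge1/2)\le4e^{-cM}$.

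For large $L$, this event requires $s$ to have norm at least $1/4$ on $[k-L^2,k+L^2]$, which holds for at most $CL^2$ values of $k$. Thus $\mathbb P(\operatorname{dist}(s,\theta)\le1/2)\le e^{-cL}$. Fano's inequality bounds the success probability of any estimator by $(\mathcal I+\log2)/(cL)$.

**• Proof of (b).** Let $R_i$ run over the real coordinates of $(u\star X)_1,\dots,(u\star X)_n$. We use Theorem 2.2 of Schramm & Wein [2022], applied to $\mathbb E[g\mid R]$. It states that, under additive Gaussian noise of level $S$,
$$\operatorname{Var}g-\mathbb E(\varphi-g)^2\le\sum_{m=1}^D\frac{S^{-2m}}{m!}\sum_{i_1,\dots,i_m}\operatorname{cum}(g,R_{i_1},\dots,R_{i_m})^2. \tag{7.11}$$

By the law of total cumulance (Brillinger [1969]), each cumulant is a sum over the partitions of $\{1,\dots,m\}$. The term for a partition is the joint cumulant of $g$ and of the conditional cumulants of its blocks given $u$. Conditional cumulants of odd order vanish, those of order 2 are deterministic, and those of orders $3,\dots,2d-1$ vanish. So all blocks have even size at least $2d$, and their number $b$ is at most $m/(2d)$.

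A joint cumulant of $j$ variables bounded by $a$ has modulus at most $(aj)^j$. Up to a deterministic factor bounded by $(K|B|)^{|B|}$, the conditional cumulant of a block $B$ with times $(t_i)$ is
$$\sum_t\prod_{i\in B}u_{t_i-t}=\int U_B\,e^{-i\sum_{j\in B}\omega_jt_j}\,d\omega,\qquad U_B=\prod_{j\in B}U(\omega_j).$$
The integral uses the uniform probability on $\{\sum_{j\in B}\omega_j=0\bmod2\pi\}$.

Fix a partition and the real coordinates. Choose one time in each block, and sum over the other times by Parseval's identity. The resulting sum of squares is at most
$$(Km)^{2m}\,n^b\int|\operatorname{cum}(g,(U_B)_B)|^2\,d\omega\ \le\ (Km)^{2m}m^{2m}\,n^{m/(2d)}\,\pi_m,$$
where $\pi_m$ bounds the measure of the set of frequencies at which this cumulant is nonzero.

To obtain $\pi_m$, link two indices when their cells differ by at most one. Link an index to an extra root when its cell is within one of the cell of some $\nu_j$. Call the connected components *clusters*. Different clusters use independent signs. Form the bipartite multigraph whose vertices are the blocks and the clusters, with one edge for each index.

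If this graph is disconnected, the cumulant vanishes by independence. If a cluster without the root has odd size, flipping its signs shows that the cumulant vanishes. Otherwise all degrees are even, that of the root cluster by parity, and there is an Euler tour starting from the root cluster.

The tour orders the indices as $i_1,\dots,i_m$, with $i_{2a-1}$ and $i_{2a}$ in the same block. The cell of $\omega_{i_{2a-1}}$ is within $m$ of the cell of the preceding frequency or of some $\nu_j$. For a fixed order of this kind, $\omega_{i_{2a-1}}$ is uniform given the earlier frequencies, because it is not the last frequency of its block. A union bound over the orders allows us to take
$$\pi_m=m!\,\big((q+1)(2m+1)/M\big)^{m/2}.$$

There are at most $m^m$ partitions and $r^m$ choices of real coordinates. By the triangle inequality, the $m$-th term of (7.11) is at most $\zeta^{m/(2d)}$, where
$$\zeta=Cq^dD^{13d}\,\frac{n}{S^{4d}L^d}.$$
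Only $m\ge2d$ contributes, so the sum is at most $C\zeta$ if $\zeta\le1/2$. If $\zeta>1/2$, the claim follows from $\operatorname{Var}g\le1$. ∎
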